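# THE BIAS AND THE LIMITS OF SENSITIVE DISCOUNT OPTIMALITY FOR ERGODIC PARTIALLY OBSERVED MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study sensitive discount optimality for finite Markov decision processes with partial observation. Our ergodicity condition holds, for example, if all transition probabilities are positive and the signal depends only on the action and the new state. For ergodic models we prove that the optimal discounted reward equals $g/(1-\lambda)+h+o(1)$, uniformly in the initial distribution. The gain $g$ and the bias $h$ are the values of two nested infinite-dimensional linear programs. For every initial distribution and $\varepsilon>0$, one pure policy loses at most $\varepsilon$ of the *unnormalized* discounted reward for all $\lambda$ close to one.

These results are sharp even for positive transition probabilities and no signals: a bias optimal policy need not exist, the remainder has no general rate of decay, and no algorithm approximates the bias. Without our ergodicity condition, the expansion and the $\varepsilon$-optimality can both fail even when the average reward optimality equation has a linear solution.

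**Key Words:** partially observed Markov decision processes, bias, sensitive discount optimality, Blackwell optimality, nested linear programs.

## 1. INTRODUCTION

Consider a Markov decision process (MDP) with hidden state in $S=\{1,\dots,N\}$, a finite action set $A$ and a finite signal set $Y$. Action $a$ in state $i$ earns the reward $r_{ia}$, where $|r_{ia}|\le R$. With probability $M_{ay}(i,j)$ the next state is $j$ and the signal is $y$. The transition probabilities are thus $p_{iaj}=\sum_yM_{ay}(i,j)$. The controller knows the initial distribution $b$, a point of the simplex $\Delta$, and sees only the signals. The model is *blind* if $|Y|=1$.

A *pure policy* $\pi$ assigns an action to each word of signals, and $\pi^w$ denotes its continuation after the word $w$. A general policy is a probability distribution on pure policies. For a discount factor $\lambda\in(0,1)$ put
$$v_\lambda(b,\pi):=E_b^\pi\sum_{t=0}^\infty\lambda^tr_{X_ta_t},\qquad v_\lambda(b):=\max_\pi v_\lambda(b,\pi).$$
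The first function is linear in $b$, and the second is convex and continuous.

The *belief* $b_t$, the conditional law of the state $X_t$, is the state of a fully observed MDP on $\Delta$. Its rewards and transition operators are
$$r(b,a):=\sum_ib_ir_{ia},\qquad P_af(b):=\sum_y|bM_{ay}|\,f\Big(\frac{bM_{ay}}{|bM_{ay}|}\Big).$$
Here $|\cdot|$ is the $\ell_1$ norm and terms of weight zero are omitted. Each $P_a$ maps $C(\Delta)$ into itself. It is standard that
$$v_\lambda(b)=\max_a\{r(b,a)+\lambda P_av_\lambda(b)\},\tag{1}$$
and that a policy using maximizing actions is optimal. We write $\mathrm{sp}(f):=\sup f-\inf f$.

**Definition 1.1** *A policy $\pi$ is called*

- *$\varepsilon$-bias optimal at $b$ if $v_\lambda(b)-v_\lambda(b,\pi)\le\varepsilon$ for all $\lambda$ close to one;*
- *$n$-discount optimal at $b$ if this difference is $o((1-\lambda)^n)$, and bias optimal if this holds with $n=0$;*
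- *Blackwell optimal at $b$ if this difference vanishes for all $\lambda$ close to one.*

For a fully observed finite MDP, the value has a Laurent expansion at $\lambda=1$ and all these policies exist [2, 21]. We ask first whether the initial part of that expansion,
$$v_\lambda(b)=\frac g{1-\lambda}+h(b)+o(1),\tag{2}$$
survives partial observation, and then whether anything more does.

Denardo [8] computed bias optimal policies by nested linear programs. Avrachenkov and Altman [1] obtained every level of the hierarchy in this way for completely ergodic MDPs, and suggested that the method carries over to Borel state spaces. The finite multichain case is treated in [15]. The Borel theory of Hordijk and Yushkevich [10] requires transition densities, which the belief process generally lacks.

For partial observation, Rosenberg, Solan and Vieille [18] proved that $(1-\lambda)v_\lambda$ converges, and that one policy loses at most $\varepsilon/(1-\lambda)$ for all $\lambda$ close to one. This policy can be taken pure [22], and finite memory suffices for approximate average optimality [6]. Under various further conditions [4, 9, 11, 16], the optimality equation
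$$g+f(b)=\max_a\{r(b,a)+P_af(b)\}\tag{3}$$
has a bounded solution, obtained along a subsequence of discount factors. This gives $v_\lambda=g/(1-\lambda)+O(1)$ and a policy with bounded loss. To our knowledge, neither (2) nor the existence of $\varepsilon$-bias optimal policies was known, even for positive transition probabilities.

For a pure policy $\pi$ and $w\in Y^m$, let $M_w^\pi(i,j)$ be the probability, starting from $i$, of observing $w$ and being in state $j$ at time $m$.

**Definition 1.2** *The model is ergodic if there is an $m$ with the following property. For every pure policy $\pi$ and all states $i,i'$, there are $w\in Y^m$ and $j\in S$ such that $M^\pi_w(i,j)>0$ and*

*(a) $M^\pi_w(i',j)>0$.*

*It is detectable if the same holds with "(a) or (b)" in place of (a), where*

*(b) every nonzero row of $M_w^\pi$ has a positive entry in column $j$.*

Condition (b) is in the spirit of the subrectangularity conditions of [13, 16]. Recall that a matrix is *scrambling* if any two rows have a positive entry in a common column. The model is ergodic in each of the following cases.

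- Each matrix $(p_{iaj})_{i,j}$ is scrambling, for instance positive, and the law of the signal depends only on the action and the new state. Here $m=1$.
- All products of $m$ transition matrices are scrambling, and every signal is possible on every possible transition. This includes the one-player case of the ergodic blind models of [5].

Our positive results need only the following.

**Assumption 1.1** *The model is detectable, and $D:=\sup_\lambda\mathrm{sp}(v_\lambda)$ is finite.*

The second condition is necessary for (2) to hold uniformly with a bounded $h$. We shall prove that every ergodic model satisfies Assumption 1.1. The fully observed models of [1] satisfy it too. There each $M_w^\pi$ has at most one nonzero column, and $D<\infty$ follows from the classical expansion.

Section 2 proves the basic estimates and treats the first linear program. Section 3 establishes (2) and $\varepsilon$-bias optimality under Assumption 1.1, and shows that detectability cannot be dropped. Section 4 shows that in general the hierarchy goes no further. Section 5 concerns computation.

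## 2. THE AVERAGE OPTIMALITY

Throughout this section the model is detectable. The main difficulty is that a policy designed for one belief may be misled forever when started from a nearby belief. We first show how to repair such a policy.

Let $\kappa$ be the smallest positive entry of the matrices $M_{ay}$, and put $\delta:=\kappa^m/N$. Identify states with vertices of $\Delta$. Let $\bar v_\lambda:=\max_bv_\lambda(b)$, which by convexity is attained at a state. Define the *loss*
$$\ell_\lambda(b,\pi):=\bar v_\lambda-v_\lambda(b,\pi).$$
It is linear in $b$ and lies in $[0,2R/(1-\lambda)]$. If $\pi$ is pure and $W$ is the word of the first $n$ signals, then
$$\big|\ell_\lambda(i,\pi)-\lambda^nE_i^\pi\,\ell_\lambda(X_n,\pi^W)\big|\le2nR,\tag{4}$$
because $|(1-\lambda)\bar v_\lambda-r_{ia}|\le2R$.

We use (4) as follows. Suppose that, starting from $i$,

- some outcome $(w,j)$ of the first $m$ steps has probability at least $\delta$;
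- $\ell_\lambda(c,\pi^w)\le C$ for some belief $c$ with $c_j\ge\delta$;
- every continuation of $\pi$ that can occur at time $m$ has loss at most $K$ in every state.

Then $\ell_\lambda(j,\pi^w)\le C/\delta$. Use this bound on a mass $\delta$ of the outcomes and the bound $K$ on the rest. This gives
$$\ell_\lambda(i,\pi)\le2mR+C+(1-\delta)K.\tag{5}$$

Given nonempty action sets $A'(c)$, $c\in\Delta$, call a pure policy *admissible at $c$* if, started from $c$, it almost surely chooses $a_t\in A'(b_t)$ for all $t$.

**Lemma 2.1** *Let $\pi$ be admissible at $b$. There is a pure policy $\tilde\pi$, equal to $\pi$ on all words of positive probability from $b$, with the following property. If $\lambda$ and $C$ are such that $\ell_\lambda(c,\tau)\le C$ whenever $\tau$ is admissible at $c$, then*
$$\ell_\lambda(i,\tilde\pi)\le(2mR+C)/\delta,\qquad i\in S.$$

PROOF: Fix a policy $\tau_c$ admissible at $c$ for each belief $c$. For $\tau$ admissible at $c$, define a policy $[c,\tau]$ recursively. It follows $\tau$ for $m$ steps and observes a word $w$.

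- If $cM_w^\tau\ne0$, it continues with $[c',\tau^w]$, where $c'$ is the normalization of $cM^\tau_w$.
- Otherwise it continues with $[c',\tau_{c'}]$, where $c'$ is the normalized sum of the rows of $M_w^\tau$.

Words with $M_w^\tau=0$ never occur, and any continuation will do for them. In both cases above, the new policy is admissible at $c'$. Put $\tilde\pi:=[b,\pi]$.

Let $K<\infty$ be the supremum of $\ell_\lambda(i,[c,\tau])$ over all states and admissible pairs. Given $i,c,\tau$, choose $i'$ with $c_{i'}\ge1/N$ and take $(w,j)$ from Definition 1.2. This outcome has probability at least $\kappa^m\ge\delta$ from $i$.

In case (a) we have $c'_j\ge c_{i'}M_w^\tau(i',j)\ge\delta$. In case (b) each nonzero row has at least the fraction $\kappa^m$ of its mass in column $j$, so $c'_j\ge\delta$ under either updating rule.

Started from $c'$, the continuation agrees almost surely with an admissible policy, so its loss at $c'$ is at most $C$. Hence (5) gives $K\le2mR+C+(1-\delta)K$. □

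**Proposition 2.1** *Every ergodic model satisfies Assumption 1.1, with an explicit bound on $D$ in terms of $N,m,\kappa,R$.*

PROOF: Put $D_\lambda:=\mathrm{sp}(v_\lambda)$. If $\lambda<1/2$, then $D_\lambda\le4R$. Fix $\lambda\ge1/2$, and let $A'(c)$ be the set of maximizers in (1). Admissible policies are then optimal, so Lemma 2.1 applies with $C=D_\lambda$. Choose $n_0\ge 1$ with $(1-\delta)^{n_0}\le\delta/2$.

Take a state $i_0$ with $v_\lambda(i_0)=\bar v_\lambda$ and a policy $\pi$ admissible at $i_0$. Call a word $u$ *live* if its length is a multiple of $m$, is at most $mn_0$, and $u$ has positive probability from $i_0$ under $\pi$. Let $c_u$ be the resulting belief. A live word has probability at least $\kappa^{mn_0}$. Since $\ell_\lambda(i_0,\pi)=0$ and losses are nonnegative, (4) yields
$$\ell_\lambda(c_u,\pi^u)\le C_0:=2mn_0R\,(2/\kappa)^{mn_0}.$$

For $0\le n\le n_0$ and live $u$ of length at most $(n_0-n)m$, define a policy $\tau_{n,u}$ as follows. The policy $\tau_{0,u}$ is the repair of $\pi^u$ given by Lemma 2.1. The policy $\tau_{n+1,u}$ follows $\pi^u$ for $m$ steps and observes $w$. It then continues with $\tau_{n,uw}$ if $uw$ is live, and with $\tau_{n,\emptyset}$ otherwise. From $c_u$, each $\tau_{n,u}$ agrees with $\pi^u$ almost surely, so $\ell_\lambda(c_u,\tau_{n,u})\le C_0$.

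Let $K_n:=\max_{i,u}\ell_\lambda(i,\tau_{n,u})$. Lemma 2.1 gives $K_0\le(2mR+D_\lambda)/\delta$. Given $i$ and $u$ of length at most $(n_0-n-1)m$, choose $i'$ of mass at least $1/N$ under $c_u$, and take $(w,j)$ satisfying (a) for $\pi^u$. Then $uw$ is live and $c_{uw}$ gives $j$ mass at least $\delta$. By (5),
$$K_{n+1}\le2mR+C_0+(1-\delta)K_n.$$
The policy $\tau_{n_0,\emptyset}$ can be used from any belief. Therefore
$$D_\lambda\le K_{n_0}\le\frac{2mR+C_0}\delta+\frac{2mR+D_\lambda}2,$$
which bounds $D_\lambda$ independently of $\lambda$. □

For a constant $g$ and a bounded function $f$, define the slack
$$s_f(b,a):=g+f(b)-P_af(b)-r(b,a).$$
Summation by parts gives, for every policy,
$$v_\lambda(b,\pi)-\frac g{1-\lambda}=f(b)-(1-\lambda)\sum_{t\ge0}\lambda^tE f(b_{t+1})-\sum_{t\ge0}\lambda^tE\,s_f(b_t,a_t).\tag{6}$$
If $(g,f)$ solves (3), the slack is nonnegative and some policy makes it vanish. Hence
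$$\big|v_\lambda(b)-g/(1-\lambda)\big|\le\mathrm{sp}(f).\tag{7}$$
In particular, a bounded solution of (3) implies $D<\infty$.

The first primal program has variables $\tilde g\in\mathbb R$ and $f\in C(\Delta)$:
$$\min\ \tilde g\qquad\text{s.t.}\quad\tilde g+f(c)-P_af(c)\ge r(c,a),\quad c\in\Delta,\ a\in A.\tag{8}$$
Its dual is over probability measures $\mu$ on $\Delta\times A$:
$$\max\int r\,d\mu\qquad\text{s.t.}\quad\int(f-P_af)\,d\mu=0,\quad f\in C(\Delta).\tag{9}$$
Let $\mathcal M$ be the set of optimal solutions of (9).

For a fixed $b$, let $\pi_\lambda$ be a pure $\lambda$-optimal policy. Its occupation measure $\mu_\lambda$ is the mixture of the laws of $(b_t,a_t)$ with weights $(1-\lambda)\lambda^t$. Put $L:=(2mR+2D)/\delta$.

**Proposition 2.2** *Under Assumption 1.1:*

*(i) every $v_\lambda$ is $L$-Lipschitz;*

*(ii) equation (3) has a continuous solution $(g,h_*)$ with $\mathrm{sp}(h_*)\le D$;*

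*(iii) programs (8) and (9) have value $g$, and every weak limit point of $\mu_\lambda$ as $\lambda\uparrow1$ belongs to $\mathcal M$.*

PROOF: Apply Lemma 2.1 to the maximizers in (1). For each $b$ we get a policy $\tilde\pi$ that is optimal at $b$ and has loss in $[0,L]$ in every state. Thus
$$v_\lambda(b')\ge v_\lambda(b',\tilde\pi)\ge v_\lambda(b)-L|b-b'|,$$
which proves (i).

By the Arzelà–Ascoli theorem, along some sequence $\lambda\uparrow1$ we have $(1-\lambda)\bar v_\lambda\to g$ and $v_\lambda-\bar v_\lambda\to h_*$ uniformly. Passing to the limit in (1) proves (ii).

Integrating the constraints of (8) shows that the value of (9) is at most that of (8), and the latter is at most $g$. On the other hand,
$$\int(f-\lambda P_af)\,d\mu_\lambda=(1-\lambda)f(b),\qquad\int r\,d\mu_\lambda=(1-\lambda)v_\lambda(b).$$
So each limit point of $\mu_\lambda$ is feasible for (9), and by (7) its objective value is $g$. □

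## 3. THE BIAS OPTIMALITY

Let Assumption 1.1 hold. Following [1, 8], introduce the truncated action sets
$$A_0(c):=\{a\in A\mid s_{h_*}(c,a)=0\}.$$
Their graph is compact. By complementary slackness, $\mathcal M$ consists of the feasible measures of (9) carried by this graph. The second program has variables $f,f'\in C(\Delta)$:
$$\inf\ f(b)\tag{10}$$
$$\text{s.t.}\quad g+f(c)-P_af(c)\ge r(c,a),\qquad c\in\Delta,\ a\in A,$$
$$f(c)+f'(c)-P_af'(c)\ge0,\qquad c\in\Delta,\ a\in A_0(c).$$

With the estimates of Section 2 in hand, we can identify the limit by the selection principle of Davini, Fathi, Iturriaga and Zavidovique [7] for Hamilton–Jacobi equations; see also [12].

**Theorem 3.1** *Under Assumption 1.1, and in particular for every ergodic model, expansion (2) holds uniformly on $\Delta$. The bias $h$ is convex and $L$-Lipschitz, and $(g,h)$ solves (3). For every $b$, the value of program (10) is $h(b)$.*

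PROOF: Put $h_\lambda:=v_\lambda-g/(1-\lambda)$. By (7) and Proposition 2.2, this family is relatively compact in $C(\Delta)$. By (1),
$$g+h_\lambda(b)=\max_a\{r(b,a)+\lambda P_ah_\lambda(b)\}.\tag{11}$$
Let $\mathcal F$ be the set of $f\in C(\Delta)$ such that $s_f\ge0$ and $\int f\,d\mu\ge0$ for all $\mu\in\mathcal M$.

Integrating the inequalities contained in (11) against $\mu\in\mathcal M$ gives $(1-\lambda)\int h_\lambda\,d\mu\ge0$. Hence every limit point of $h_\lambda$ as $\lambda\uparrow 1$ solves (3) and belongs to $\mathcal F$.

Now let $f\in\mathcal F$. Identity (6), applied to $\pi_\lambda$, gives
$$h_\lambda(b)\le f(b)-\int P_af\,d\mu_\lambda.$$
Every limit point $\mu$ of $\mu_\lambda$ lies in $\mathcal M$, so $\int P_af\,d\mu=\int f\,d\mu\ge0$. Consequently $\limsup h_\lambda(b)\le f(b)$.

Every limit point of $h_\lambda$ is therefore the least element of $\mathcal F$. There is only one such element $h$, so $h_\lambda\to h$ uniformly. Convexity and the Lipschitz bound pass to the limit.

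If $(f,f')$ is feasible for (10), integrating the second constraint against each $\mu\in\mathcal M$ shows that $f\in\mathcal F$. So $f(b)\ge h(b)$.

Conversely, let $\mu$ range over the weakly compact convex set of probability measures on the graph of $A_0$. The integral below is continuous and affine in each of $\mu$ and $f'$, so the minimax theorem [19] gives
$$\sup_{f'}\min_\mu\int(h+f'-P_af')\,d\mu=\min_\mu\sup_{f'}\int(h+f'-P_af')\,d\mu.$$
The inner supremum on the right is infinite unless $\mu\in\mathcal M$, in which case it equals $\int h\,d\mu\ge0$. Thus, for each $\varepsilon>0$, some pair $(h+\varepsilon,f')$ is feasible for (10). □

**Remark 3.1** The bias program of [1] corresponds to restricting (10) to $f=h_*+\mathrm{const}$. Under partial observation this restriction can give the wrong value.

Take a blind model with states and actions $0,1$, in which action $a$ leads to state $a$ with probability $3/4$. Put $x:=2\Pr(X=1)-1/2$, so that the next value of $x$ is $a$. Let actions $0$ and $1$ earn $-x$ and $x-1$. For every $\gamma\in[-1,1]$, the function $h_*=\max\{-x,\,x-1+\gamma\}$ solves (3) with $g=0$. These solutions do not differ by constants, so at most one of them is a translate of $h$.

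Next we show that a single policy nearly attains the bias. Switching to a policy supplied by an invariant measure is an idea of Venel and Ziliotto [22] for the average reward. Here the *total* cost of the switch must be small, which is what Lemma 2.1 provides.

**Theorem 3.2** *Under Assumption 1.1, and in particular for every ergodic model, a pure $\varepsilon$-bias optimal policy exists for every $b\in\Delta$ and every $\varepsilon>0$.*

PROOF: Write $s:=s_h$. Call a policy *conserving at $c$* if it is admissible at $c$ for the nonempty sets $A'(c')=\{a\mid s(c',a)=0\}$. Since $\mathrm{sp}(h)\le D$, relations (6) and (7) show that its loss at $c$ is at most $2D$ for every $\lambda$.

Let $G$ be the set of beliefs $c$ at which some conserving pure policy $\tau_c$ is bias optimal. After repairing $\tau_c$ by Lemma 2.1, we have
$$|v_\lambda(c',\tau_c)-v_\lambda(c,\tau_c)|\le L|c'-c|\qquad\text{for all }c'\text{ and }\lambda.\tag{12}$$

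*Step 1: the total slack of optimal policies vanishes along a sequence.* Choose $\lambda_n\uparrow1$ with $\mu_{\lambda_n}\to\mu\in\mathcal M$. Let $\sigma_n\ge0$ be the expected discounted sum of $s(b_t,a_t)$ under $\pi_{\lambda_n}$. By (6),
$$h_{\lambda_n}(b)=h(b)-\int P_ah\,d\mu_{\lambda_n}-\sigma_n.$$
The left side tends to $h(b)$, and the integral tends to $\int h\,d\mu\ge0$. Hence $\int h\,d\mu=0$ and $\sigma_n\to0$.

*Step 2: the belief marginal $\nu$ of $\mu$ is carried by $G$.* Disintegrate $\mu=\nu(dc)\,q(a|c)$. Since $\int s\,d\mu=0$, we may choose a Borel version of $q$ such that $q(\cdot|c)$ is supported by $A'(c)$ for every $c$. Generate actions from $q$ using a sequence $\omega$ of independent uniform random variables. Fixing the initial belief $c$ and $\omega$ gives a pure policy $\tau_{c,\omega}$ that is conserving at $c$.

If $c$ has law $\nu$, then $(b_t)$ is stationary by the constraints of (9). By Birkhoff's theorem, the Cesàro means of $h(b_t)$ converge almost surely to a random variable $H$ with $EH=\int h\,d\mu=0$. The Abel means have the same limit. By (6), Fubini's theorem and bounded convergence, for almost every $(c,\omega)$,
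$$v_\lambda(c,\tau_{c,\omega})-\frac g{1-\lambda}\longrightarrow h(c)-E[H\mid c,\omega].$$
By Theorem 3.1 this limit is at most $h(c)$. Thus $E[H\mid c,\omega]$ is nonnegative and has mean zero, so it vanishes almost surely. It follows that $\nu$-almost every $c$ lies in $G$.

*Step 3: switching.* Let $d(c)$ be the distance from $c$ to $G$. This function is continuous, and $\int d(c)\,\nu(dc)=0$. Fix $n$ so large that
$$\sigma_n+2L\int d(c)\,d\mu_{\lambda_n}<\varepsilon.$$
Under $\pi_{\lambda_n}$ put
$$e_T:=E\Big[\sum_{t<T}s(b_t,a_t)+2L\,d(b_T)\Big].$$
Then
$$\sum_{T\ge0}(1-\lambda_n)\lambda_n^Te_T=\lambda_n\sigma_n+2L\int d(c)\,d\mu_{\lambda_n}<\varepsilon,$$
so $e_T<\varepsilon$ for some $T$. For each of the finitely many values of $b_T$, choose $c=c(b_T)\in G$ so that this strict inequality persists with $|b_T-c|$ in place of $d(b_T)$.

Let $\pi$ follow $\pi_{\lambda_n}$ for $T$ steps and then switch to $\tau_c$. By (12) and the Lipschitz bound on $h$,
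$$\liminf_{\lambda\uparrow1}\Big(v_\lambda(b,\pi)-\frac g{1-\lambda}\Big)\ge E\Big[\sum_{t<T}\big(r(b_t,a_t)-g\big)+h(b_T)-2L|b_T-c|\Big]$$
$$=h(b)-E\Big[\sum_{t<T}s(b_t,a_t)+2L|b_T-c|\Big]>h(b)-\varepsilon.$$
Together with (2), this proves the theorem. □

One might expect solvability of (3), or complete ergodicity of the hidden MDP, to suffice for the last two theorems. The next example has both properties, but its signal depends on the old state as well as the new one. Its use of long runs of signals comes from Ziliotto's two-player counterexamples [23, 24]. At the level of the bias, one player is enough.

**Theorem 3.3** *There is a four-state model with all $p_{iaj}\ge1/8$ in which (3) has a linear solution with $g=0$, but at some initial distribution $b$:*

*(i) $v_\lambda(b)$ has no limit as $\lambda\uparrow1$;*

*(ii) no policy is $\varepsilon$-bias optimal for any $\varepsilon<3/20$.*

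PROOF: The state is a pair of bits $(U,V)$. An action consists of a bit $e$ and a choice between *test* and *bet*. Put $Z:=U\oplus e$. At each step let $\zeta,\xi$ be fresh independent fair bits.

- A bet produces the mark $0$ and sets $Z':=Z$.
- A test produces an independent fair mark, $+$ or $-$. It sets $Z':=Z\zeta$ after $+$ and $Z':=\zeta$ after $-$.

The new value of $U$ is $Z'\oplus\xi$, and the signal consists of the mark and $\xi$. Independently, the new value of $V$ is $1$ with probability $3/4$ after a bet and $1/4$ after a test. Thus all $p_{iaj}\ge1/8$. The reward is
$$1_{\{\mathrm{bet}\}}(1-Z)-(2V-1/2).$$
Under $b$ the two bits are independent, $U$ is fair, and $\Pr(V=1)=1/4$.

For $g=0$ and $f(c):=-E_c(2V-1/2)$, the slack is $1_{\{\mathrm{bet}\}}\Pr_c(Z=1)$. So (3) holds, and (6) becomes
$$v_\lambda(b,\pi)=E\sum_t\lambda^t1_{\{\text{bet at }t\}}(1-\lambda-Z_t).\tag{13}$$

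Let $N_t$ be the number of marks $+$ since the last mark $-$, or since the start if there was none. By induction, both values of $U_t$ have conditional probability at least $2^{-N_t-1}$. If $e$ is always the last observed $\xi$, the conditional probability of $Z_t=1$ is exactly $2^{-N_t-1}$.

Hence $v_\lambda(b)$ is the value at $0$ of a fully observed MDP on $\{0,1,\dots\}$. In state $k$, a bet earns $1-\lambda-2^{-k-1}$ and stays at $k$. A test earns nothing and moves to $k+1$ or $0$ with equal probability. A deterministic stationary policy either never bets, or tests until the first run of $k$ marks $+$ and then bets forever.

The waiting time for such a run has generating function
$$\frac{(\lambda/2)^k(1-\lambda/2)}{1-\lambda+(\lambda/2)^{k+1}}.$$
With $z_k:=2^{-k-1}/(1-\lambda)$ we obtain
$$v_\lambda(b)=\max_{k\ge0}\frac{\lambda^k(2-\lambda)z_k(1-z_k)}{1+\lambda^{k+1}z_k}.$$
Terms with $z_k\ge1$ are nonpositive, and terms with $z_k\le\eta$ are at most $2\eta$. For fixed $\eta>0$, the remaining terms have $k=O(\log\frac1{1-\lambda})$, so $\lambda^k\to1$ uniformly over them. Therefore
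$$v_\lambda(b)=\max_k\psi(z_k)+o(1),\qquad\psi(z):=\frac{z(1-z)}{1+z}.$$

The function $\psi$ increases up to $\sqrt2-1$ and then decreases, with $\psi(1/4)=3/20$ and $\psi(1/2)=1/6$. Along $1-\lambda=2^{-n}$ the value tends to $1/6$. Along $1-\lambda=2^{-n}/(\sqrt2-1)$ it tends to $3-2\sqrt2>1/6$. This proves (i). Since some $z_k$ lies in $[1/4,1/2]$, we also have $\liminf v_\lambda(b)\ge3/20$.

For (ii), fix a policy. Let $\beta_t$ be the probability of a bet at time $t$, and put $\gamma_t:=E[1_{\{\text{bet at }t\}}Z_t]$. Since $\Pr(N_t\ge k)\le t2^{-k}$,
$$\gamma_t\ge2^{-k}(\beta_t-t2^{-k}),\qquad k\ge1.$$
For $t\ge1$ and $\beta_t>0$, choose $k$ with $\beta_t/(4t)<2^{-k}\le\beta_t/(2t)$. This gives $\gamma_t\ge\beta_t^2/(8t)$.

If $\sum\gamma_t=\infty$, then (13) tends to $-\infty$. Otherwise $\sum\beta_t^2/t<\infty$. By Kronecker's lemma and the Cauchy–Schwarz inequality, the Cesàro means of $\beta_t$ then tend to zero, and so do the Abel means. In both cases $\limsup v_\lambda(b,\pi)\le0$, which proves (ii). □

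## 4. THE N-DISCOUNT OPTIMALITY

In [1] the passage from gain to bias can be repeated indefinitely. We now show that under partial observation it cannot. Call a model *positive blind* if it is blind and all $p_{iaj}>0$. Such a model is ergodic, and its pure policies are sequences of actions.

The examples use an affine version of Turakainen's embedding [20].

**Lemma 4.1** *Consider a system $x_{t+1}=x_tB_{a_t}+c_{a_t}$ in $\mathbb R^d$ with a given $x_0$, in which the reward of each action is an affine function of $x_t$. Suppose that the absolute values of the entries of each $B_a$ sum to less than $1/(d+1)$. Then there are a positive blind model with $d+1$ states and an initial distribution that give the same expected rewards for every action sequence. Rational data yield a rational model.*

PROOF: Label the states $0,\dots,d$. Define $\xi^i\in\mathbb R^d$ by $\xi^i_k:=1_{\{i=k\}}-1/(d+1)$, and put
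$$p_{iaj}:=\frac1{d+1}+(\xi^iB_a+\eta c_a)_j,\qquad j=1,\dots,d.$$
Give the remaining probability to state $0$. For small $\eta>0$ we have $|\xi^iB_a+\eta c_a|<1/(d+1)$, so all these probabilities are positive.

The vector $x(b):=\eta^{-1}\sum_ib_i\xi^i$ follows the required recursion. For small $\eta$, some $b\in\Delta$ has $x(b)=x_0$. Finally, an affine function of $x(b)$ has the form $\sum_ib_ir_{ia}$. □

We shall use one coordinate to record whether the previous action was a designated one. This coordinate starts at zero and contributes nothing to $B_a$. It allows the designated action to carry a *loan*: one unit is received now and repaid at the next step. A loan taken at time $t$ is worth $\lambda^t(1-\lambda)$.

**Theorem 4.1** *There is a positive blind model with three states and two actions which, at some initial distribution, has no bias optimal policy. Hence it has no $n$-discount optimal policy for any $n\ge0$, and no Blackwell optimal policy.*

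PROOF: Let $A=\{0,1\}$, $\theta=1/4$ and $x_t=(\theta^t,a_{t-1})$. Action $1$ carries a loan and costs $\theta^t$ at time $t$. With $\beta_t:=\Pr(a_t=1)$,
$$v_\lambda(b,\pi)=\sum_t\lambda^t\beta_t(1-\lambda-\theta^t)\le1.\tag{14}$$
Playing $1$ exactly from time $T$ on gives the limit $1-\theta^T/(1-\theta)$. Therefore $v_\lambda(b)\to1$.

If all $\beta_t$ vanish, the policy earns zero. Otherwise
$$\limsup_{\lambda\uparrow1}v_\lambda(b,\pi)\le1-\sum_t\beta_t\theta^t<1.$$
So no policy is bias optimal. □

In this example every policy is beaten by another one, by a fixed margin, for all $\lambda$ close to one. The conclusion therefore also holds for the weaker definitions that compare policies two at a time.

The next theorem shows that (2) has no further term in general.

**Theorem 4.2** *Let $\phi$ be any positive function with $\phi(z)\to0$ as $z\downarrow0$. There are a positive blind model with five states and two actions, and an initial distribution $b$, such that $g=h(b)=0$ and*
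$$\liminf_{\lambda\uparrow1}\ v_\lambda(b)\log\frac1{1-\lambda}>0,\qquad\limsup_{\lambda\uparrow1}\frac{v_\lambda(b)}{\phi(1-\lambda)}=\infty.$$
*A bias optimal policy exists at $b$. Nevertheless, for every policy $\pi$, both relations also hold with $v_\lambda(b)-v_\lambda(b,\pi)$ in place of $v_\lambda(b)$.*

PROOF: Let $A=\{0,1\}$ and $\theta=1/30$, and let $\alpha$ be irrational. Let $k_t\ge1$ be the time elapsed since action $1$ was last used, with $k_0=1$. Action $1$ carries a loan and costs $\epsilon_{k_t}$, where
$$\epsilon_k:=\theta^k\sin^2(\pi k\alpha)>0.$$
(In trigonometric expressions $\pi$ is the usual constant.) Lemma 4.1 applies to the three coordinates $\theta^{k_t}(1,\cos2\pi k_t\alpha,\sin2\pi k_t\alpha)$ together with the loan coordinate. An action sequence earns
$$\sum_{t:\,a_t=1}\lambda^t(1-\lambda-\epsilon_{k_t}).\tag{15}$$

Let $k(\lambda)$ be the least $k$ with $\epsilon_k<1-\lambda$. It tends to infinity as $\lambda\uparrow1$. Positive terms of (15) occur at least $k(\lambda)$ steps apart and not before time $k(\lambda)-1$. Their sum is thus at most
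$$\frac{(1-\lambda)\lambda^{k(\lambda)-1}}{1-\lambda^{k(\lambda)}}\le\frac1{k(\lambda)}.$$
Hence $v_\lambda(b)\to0$, and never playing $1$ is bias optimal.

Any other policy has a first time $t$ at which it plays $1$ with positive probability $\beta$. That term tends to $-\beta\epsilon_{t+1}<0$. So every policy satisfies $v_\lambda(b,\pi)\le0$ for $\lambda$ close to one, and it remains only to bound $v_\lambda(b)$ from below.

Playing $1$ every $k$ steps earns $(1-\lambda-\epsilon_k)\lambda^{k-1}/(1-\lambda^k)$. Therefore
$$v_\lambda(b)\ge\frac1{4k}\qquad\text{whenever}\quad2\epsilon_k\le1-\lambda\le\frac1{2k}.\tag{16}$$
Taking $k=\lceil\log_{30}(2/(1-\lambda))\rceil$ proves the first relation, for every irrational $\alpha$.

For the second, choose $z_k\in(0,1/(2k)]$ with $\phi(z_k)\le k^{-2}$. For each $n$, the set of real $\alpha$ such that $2\epsilon_k<z_k$ for some $k\ge n$ is open and contains the rationals. By Baire's theorem, some irrational $\alpha$ belongs to all these sets. For infinitely many $k$, inequality (16) at $\lambda=1-z_k$ then gives $v_\lambda(b)\ge(k/4)\phi(1-\lambda)$. □

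## 5. THE COMPUTATION OF THE BIAS AND OF BLACKWELL OPTIMAL POLICIES

For ergodic models with rational data, the gain can be computed to any accuracy. One finds $m$ by trying successive values. Proposition 2.1 and (7) then give an explicit bound $|g-(1-\lambda)v_\lambda(b)|\le(1-\lambda)D$, and $v_\lambda(b)$ is approximated by a finite horizon problem. For blind ergodic models, approximability of the gain is due to [5]. For general models it is impossible [14].

Ergodicity postpones this impossibility by exactly one level. The encoding of words below is standard for probabilistic automata [3].

**Theorem 5.1** *For positive blind models with ten states, rational data and a rational initial distribution $b$, no algorithm can do any of the following:*

*(i) approximate $h(b)$ with error less than $1/2$;*

*(ii) find the first action of a pure Blackwell optimal policy, given that one exists;*

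*(iii) decide whether a Blackwell optimal policy exists or, for a fixed $n\ge0$, whether an $n$-discount optimal policy exists.*

*Parts (i) and (ii) hold even if a periodic Blackwell optimal policy is promised to exist.*

PROOF: An instance of Post's correspondence problem is a list of pairs $(u_k,u'_k)$, $k=1,\dots,p$, of nonempty words over $\{1,2\}$. A solution is a nonempty word $w$ of indices for which the two concatenations coincide. Solvability is undecidable [17].

Let $I(w)$ and $I'(w)$ be the two concatenations read as integers in base three. Let $e(w)$ be $0$ for the empty word and $1$ otherwise. Then $Q:=e-(I-I')^2$ equals $1$ on solutions and is nonpositive on all other words. Appending an index acts by an integer matrix on the vector
$$z(w):=(1,\,e,\,I,\,I',\,I^2,\,II',\,I'^2).$$

The actions are the indices $1,\dots,p$ and two *resets*, $\#$ and $*$. Let $w$ be the word of indices played since the last reset or the start, and let $|w|$ be its length.

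- An index earns nothing.
- The reset $\#$ earns $\theta^{|w|}Q(w)$.
- The reset $*$ carries a loan and costs $\chi\theta^t$ at time $t$, where $\chi\in\{0,1\}$ is a parameter.

For small rational $\theta>0$, Lemma 4.1 applies to the seven coordinates $\theta^{|w|}z(w)$, the coordinate $\theta^t$ and the loan coordinate. It effectively produces a model with ten states.

*Suppose there is no solution.* If $\chi=0$, then $v_\lambda(b)=1$, and always playing $*$ is the only optimal policy. In particular $h(b)=1$. If $\chi=1$, let $\beta_t$ be the probability of $*$ at time $t$. The reward is at most the sum in (14), with equality when $\#$ is not used. As in Theorem 4.1, there is no bias optimal policy.

*Suppose there is a solution.* Repeating a block $w\#$ of length $k$, where $w$ is a solution, earns
$$J_k(\lambda)=\frac{(\lambda\theta)^{k-1}}{1-\lambda^k}.$$
This decreases in $k$. Let $J=J_{k_0}$ correspond to a shortest solution, and take $\lambda$ so close to one that $J>1$.

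Split any action sequence into blocks ending with a reset, possibly followed by an infinite tail that earns nothing. A block of length $k$ starting at time $t$ earns at most $\lambda^t(1-\lambda^k)J$. Indeed:

- a solution followed by $\#$ earns $\lambda^t(1-\lambda^k)J_k$;
- any other block ending in $\#$ earns at most zero;
- a block ending in $*$ earns at most $\lambda^{t+k-1}(1-\lambda)$, which is strictly less than $\lambda^t(1-\lambda^k)J$.

These bounds telescope, so $v_\lambda(b)=J$. Thus, for either value of $\chi$, a periodic Blackwell optimal policy exists, and no Blackwell optimal policy begins with $*$. Moreover $g=\theta^{k_0-1}/k_0$ and $(1-\lambda)J\le g$, so $h(b)\le0$.

An algorithm for (i) or (ii), applied with $\chi=0$, would therefore decide Post's problem. So would an algorithm for (iii), applied with $\chi=1$. □

## 6. CONCLUSIONS

For ergodic partially observed MDPs, the first two levels of the nested programming approach remain valid in the form (8)–(10). They give the gain and the bias, and a single pure policy attains the bias to within any $\varepsilon>0$. In general there is no exact bias optimality, no third term of the expansion, and no algorithm for the bias. This does not conflict with the theorems of [1], but it limits their extension to Borel state spaces: ergodicity of the hidden process is not enough.

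Two questions remain open. Our negative examples rely on exact ties in the average reward, and we do not know whether bias optimal policies exist for almost all data. We also do not know the weakest condition that can replace detectability in Theorem 3.2.
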